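# On the Degree of Uniform Approximation by Manifolds of Finite Pseudo-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maiorov and Ratsaby proved that manifolds of pseudo-dimension $n$ approximate isotropic Sobolev classes to the same order as $n$-parameter manifolds with continuous selection. We show that this equivalence fails for classes of mixed smoothness in the uniform norm, and we find the exact order of their pseudo-dimension widths. For $d\ge2$, $1<p\le\infty$ and $r>\max(1/p,1/2)$,
$$\rho_n(\mathbf W^r_p,L_\infty)\asymp (n\log\log n)^{-r}(\log n)^{(d-1)r+1/2}.$$
The result follows from a lower and an upper bound that hold for general sets of functions. They also give a converse to the Maiorov–Ratsaby method. For an arbitrary Hölder class with regularly decaying entropy numbers, $\rho_n$ has the order of the entropy numbers if and only if the class shatters points with a margin of that order.

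*AMS classification:* 41A46, 41A63, 42A10, 46B06.
*Key words and phrases:* Nonlinear widths, Pseudo-dimension, Mixed smoothness, Entropy numbers.

## 1. Introduction

The pseudo-dimension arose in statistics, where it controls the number of samples needed to fit a function from a given class. Maiorov and Ratsaby [13] used it to measure the size of an approximating family. It imposes no continuity on the choice of the approximant, so a single lower bound applies to free-knot splines, rational functions and neural networks alike.

Let $\operatorname{sgn}y=1$ for $y>0$ and $\operatorname{sgn}y=-1$ otherwise.

**Definition 1** (Pseudo-Dimension). A class $\mathcal H$ of real functions on $X$ *shatters* a finite set $S\subset X$ if, for some $y\in\mathbf R^S$, the vectors $(\operatorname{sgn}(h(x)-y_x))_{x\in S}$, $h\in\mathcal H$, take all $2^{|S|}$ values. The supremum of the cardinalities of shattered sets is denoted by $\dim_p\mathcal H$.

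The pseudo-dimension is unchanged if we add a fixed function to the class or multiply it by a positive number. We need two further facts, found in Haussler [11] and [12, Corollary 3].

**Property 1.** *On $m\ge k\ge1$ points and for a fixed $y$, a vector space of dimension at most $k$ produces at most $(em/k)^k$ sign vectors.*

**Property 2.** *Let $\dim_p\mathcal H\le n$, and let $|h|\le\beta$ for all $h\in\mathcal H$. For every probability measure $\sigma$ and $0<\varepsilon\le\beta$, the class $\mathcal H$ is covered by $e(n+1)(4e\beta/\varepsilon)^n$ balls of radius $\varepsilon$ in $L_1(\sigma)$.*

The width studied in [13] is
$$\rho_n(F,Y)=\inf_{\dim_p\mathcal H\le n}\ \sup_{f\in F}\ \inf_{h\in\mathcal H}\|f-h\|_Y ,$$
where the members of $\mathcal H$ are measurable and defined everywhere. When $Y$ is omitted, we mean $L_\infty$ on $\Omega=[0,1]^d$, or the maximum norm on a finite set. We compare $\rho_n$ with four other quantities.

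**Definition 2** (Other Widths).

* The *Alexandrov width* $a_n(F)$, in the form used in [7], [13], is the infimum of $\sup_{f\in F}\|f-M(R(f))\|$ over continuous maps $R:F\to\mathbf R^n$ and arbitrary maps $M$ on $\mathbf R^n$.
* The *Bernstein width* $b_n(F)$ is the supremum of the radii of $(n+1)$-dimensional balls with center $0$ contained in $F$.
* The *entropy number* $e_n(F,Y)$ is the infimum of those $\varepsilon$ for which $2^n$ balls of radius $\varepsilon$ cover $F$.
* The *shattering width* $s_n(F)$ is the supremum of those $t$ for which there are $n+1$ points $x_i$ and levels $y_i$ such that, for every choice of signs, some $f\in F$ satisfies $\pm(f(x_i)-y_i)\ge t$ for all $i$.

For classes of continuous functions,
$$s_n(F)\le\rho_n(F)\le e_n(F).\tag{1}$$

On the isotropic Sobolev classes, $\rho_n$, $a_n$ and $e_n$ all have order $n^{-r/d}$. The lower bound for $\rho_n$ in [13] comes from bump functions with arbitrary signs, that is, from shattering. Malykhin [14] constructed sets for which $\rho_n/s_n$ is large. Related separations for partial concept classes are due to Alon, Hanneke, Holzman and Moran [1] and to Bourneuf, Kiladjian and Thomassé [5]. These works do not give orders for smoothness classes.

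We now define the classes of mixed smoothness, which consist of real 1-periodic functions. Let $I^r$ multiply the $k$th Fourier coefficient by $\prod_{j:k_j\ne0}(ik_j)^{-r}$. For $\mathbf s\in\mathbf Z_+^d$ put $|\mathbf s|=s_1+\dots+s_d$ and
$$\Pi_{\mathbf s}=\{k\in\mathbf Z^d:\lfloor2^{s_j-1}\rfloor\le|k_j|<2^{s_j},\ 1\le j\le d\}.$$
Let $f_{\mathbf s}$ be the part of $f$ with spectrum in $\Pi_{\mathbf s}$. The Sobolev and Nikol'skii classes are
$$\mathbf W^r_p=\{I^r\varphi:\|\varphi\|_p\le1\},\qquad \mathbf H^r_p=\{f:\|f_{\mathbf s}\|_p\le2^{-r|\mathbf s|}\text{ for all }\mathbf s\}.$$
For $1<p<\infty$ the second definition is equivalent to the usual one by mixed differences. For $p=\infty$ the usual class lies between multiples of our $\mathbf H^r_\infty$ and $\mathbf H^r_2$, so our results cover it too. Set
$$\gamma=(d-1)r+\tfrac12\ \text{ for }\mathbf W^r_p,\qquad \gamma=(d-1)(r+\tfrac12)+\tfrac12\ \text{ for }\mathbf H^r_p.\tag{2}$$

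Dinh Dũng [8] proved that, for $1<p,q<\infty$ and sufficiently large $r$, both $\rho_n$ and $e_n$ of these classes in $L_q$ have order $n^{-r}(\log n)^{\gamma-1/2}$. In the uniform norm the entropy numbers have the larger order $n^{-r}(\log n)^\gamma$. The upper estimate is due to Belinsky [2]. The lower estimate for $d=2$ goes back to Talagrand [19] and Temlyakov [20]. The entropy problem for $d\ge3$ was open until the recent work of Bilyk, Neumayer and Ullrich; see its continuation by Malykhin and Temlyakov [15].

Entropy in the uniform norm does not determine $\rho_n$, because Property 2 concerns integral norms only. The known bounds for $\rho_n$ therefore differ by a factor $\sqrt{\log n}$, even for $d=2$. We show that neither of them is the right order.

## 2. Main Results

The main result is Theorem 3. It rests on two general inequalities, neither of which assumes convexity. We write $A\ll B$ if $A\le CB$ with $C$ independent of $n$, and $A\asymp B$ if $A\ll B\ll A$. Asymptotic statements refer to large $n$.

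**Theorem 1** (Lower Bound). *Let $X$ have $M$ points, let $E\subset\mathbf R^X$ be a subspace of dimension $N\ge1$, and let $B$ be its unit ball in the maximum norm. Let $K\subset B$ be compact with $\operatorname{vol}K\ge\tau^N\operatorname{vol}B$, $\tau>0$. Put $\ell=\log(eM/N)$. Then*
$$\rho_n(K)\ge c_1\tau\qquad\text{whenever}\qquad 1\le n\le\frac{c_1N}{\log(2\ell/\tau)},$$
*where $c_1>0$ is an absolute constant.*

Counting sign vectors on $X$ would give $\ell$ in the denominator instead of $\log\ell$.

For the upper bound, let $u_n(F)$ be the supremum, over finite sets $S$, of the $n$th entropy number of $F|_S$ in the norm $|S|^{-1}\sum_{x\in S}|f(x)|$.

**Theorem 2** (Upper Bound). *There are absolute constants $c_2\in\mathbf N$ and $c_3$ such that, for integers $1\le j\le n$, every set $X$ with $|X|\le2^n$ and every bounded $F\subset\mathbf R^X$,*
$$\rho_{c_2n}(F)\le2e_{jn}(F)+c_32^ju_n(F).$$

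Thus one unit of pseudo-dimension can replace about $j$ bits if the integral entropy numbers are $2^j$ times smaller than the required accuracy.

**Theorem 3** (Mixed Smoothness). *Let $d\ge2$, $1<p\le\infty$ and $r>\max(1/p,1/2)$. Let $F$ be $\mathbf W^r_p$ or $\mathbf H^r_p$, with $\gamma$ given by* (2). *Then*
$$\rho_n(F,L_\infty)\asymp\frac{(\log n)^\gamma}{(n\log\log n)^r}.$$
*If $F\ne\mathbf W^r_\infty$, then also $a_n(F)\gg n^{-r}(\log n)^\gamma$, so that $\rho_n(F)/a_n(F)\to0$.*

Manifolds of finite pseudo-dimension are therefore strictly more powerful on these classes than manifolds with continuous selection. The lower bound cannot be obtained by shattering. Indeed, Claim 1 of [13] gives $s_{16n}\le4u_n$, and (9) below then gives $s_n(F)\ll n^{-r}(\log n)^{\gamma-1/2}$.

The last theorem shows that the behavior found in [13] occurs only when shattering explains it, and that the iterated logarithm is not special to mixed smoothness.

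**Theorem 4** (General Classes). *Let $F$ be a bounded subset of a Hölder space $C^\alpha(\Omega)$, $0<\alpha\le1$. Suppose that $e_n(F)\asymp n^{-r}(\log n)^\gamma$ for some $r>0$ and $\gamma\in\mathbf R$.*

(i) *$\rho_n(F)\asymp e_n(F)$ if and only if $s_n(F)\asymp e_n(F)$.*

(ii) *If $s_n(F)\ll e_n(F)(\log n)^{-\eta}$ for some $\eta>0$, then $\rho_n(F)\ll e_n(F)(\log\log n)^{-r}$.*

(iii) *If $b_n(F)\gg e_n(F)$, then $\rho_n(F)\gg e_n(F)(\log\log n)^{-r}$.*

## 3. Proofs

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Sections 3.1 and 3.2, and may depend on the class afterwards. We write $|\cdot|$ for cardinality, Euclidean length and Lebesgue measure. The Euclidean unit ball $B_2^N$ has volume at most $(2\pi e/N)^{N/2}$.

### 3.1. *Proof of Theorem* 1

We construct a measure on $X$, depending on the approximating class, to which Property 2 can be applied with little loss.

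Let $\varepsilon=c_0\tau$, where $c_0\in(0,1)$ will be fixed at the end. Suppose that $\rho_n(K)<\varepsilon$. By compactness there are a finite class $\mathcal H$ with $\dim_p\mathcal H\le n$ and a Borel map $w\mapsto h_w$ of $K$ onto $\mathcal H$ such that $\|w-h_w\|_\infty<\varepsilon$. In particular $|h_w|\le2$. Identify $E$ and its dual with $\mathbf R^N$, and write $\langle h,\lambda\rangle=\sum_xh(x)\lambda(x)$.

**Claim 1.** *There are a bounded Borel set $D\subset\mathbf R^N$ with $|K||D|\ge(c\tau/N)^N$ and a Borel map $\xi\mapsto\lambda_\xi$ from $D$ to $\mathbf R^X$ such that*
$$\langle w,\lambda_\xi\rangle=w\cdot\xi\quad(w\in E),\qquad \sum_x|\lambda_\xi(x)|\le1,\qquad\max_x|\lambda_\xi(x)|\le\ell/N.$$

**Proof.** The Bourgain–Milman inequality [4] states that $|B||B^\circ|\ge(c/N)^N$, where $B^\circ$ is the polar body. This body is the convex hull of the point evaluations and their negatives. By triangulating it, we represent each of its points, in a Borel way, by a vector $\lambda$ with $\sum|\lambda(x)|\le1$.

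Round the entries of $\lambda$ toward zero to multiples of $\ell/N$, and call the result $\lambda^0$. With $i=\lfloor N/\ell\rfloor$, the number of possible $\lambda^0$ is at most
$$\binom{2M+i}{i}\le(3eM\ell/N)^{N/\ell}=(3\ell e^\ell)^{N/\ell}\le e^{3N}.$$
So $\lambda^0$ is constant on a subset of $B^\circ$ of volume at least $e^{-3N}|B^\circ|$. Subtract the functional $\lambda^0|_E$ from this subset to obtain $D$, and represent its points by $\lambda-\lambda^0$. ∎

Put $g(w,\xi)=\varepsilon^{-1}\langle w-h_w,\lambda_\xi\rangle$, so that $|g|\le1$. Let $\mu_0,\nu_0$ be the uniform probability measures on $K,D$.

**Claim 2.** *There are probability measures $\mu\le e^{2N}\mu_0$ and $\nu\le e^{2N}\nu_0$ such that, for every bounded $\psi$ with $\int\psi\,d\nu=0$ and $\int\psi^2d\nu=1$,*
$$\operatorname{Var}_\mu\Big(\int g(w,\xi)\psi(\xi)\,d\nu(\xi)\Big)\le N^{-2}.$$

**Proof.** Over pairs of absolutely continuous probability measures, maximize
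$$\Psi(\mu,\nu)=N\iint g\,d\mu\,d\nu-\int\log\frac{d\mu}{d\mu_0}\,d\mu-\int\log\frac{d\nu}{d\nu_0}\,d\nu.$$
By the Gibbs variational principle, the best $\mu$ for a fixed $\nu$ has density proportional to $\exp(N\int g\,d\nu)$. This density lies between $e^{-2N}$ and $e^{2N}$. The same holds with the roles exchanged, so the supremum may be taken over pairs of such densities.

These pairs form a weakly compact set in $L_2(\mu_0)\times L_2(\nu_0)$. The first term of $\Psi$ is weakly continuous, being a finite sum of products of linear functionals. The two relative entropies are weakly lower semicontinuous. Hence a global maximizer $(\mu,\nu)$ with these bounds exists.

Let $\phi$ be bounded with $\int\phi\,d\mu=0$. The second derivative of $\Psi((1+t\phi)\mu,(1+t\psi)\nu)$ at $t=0$ is nonpositive, which means that
$$2N\iint g\,\phi\,\psi\,d\mu\,d\nu\le\int\phi^2d\mu+1.$$
Take $z=\int g\psi\,d\nu$ and $\phi=N(z-\int z\,d\mu)$. Then $2N^2\operatorname{Var}z\le N^2\operatorname{Var}z+1$. ∎

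In the next two claims, expectations refer to $\xi$ distributed according to $\nu$. The first is a two-valued version of Knothe's triangular map.

**Claim 3.** *There is a map $\zeta:D\to\{-1,1\}^N$ with independent symmetric coordinates such that the matrix $Q=(\mathbf E\,\zeta_i\xi_k)_{i,k}$ satisfies $\det Q\ge c^N|D|$.*

**Proof.** Let $m_i=m_i(\xi_1,\dots,\xi_{i-1})$ be a conditional median of $\xi_i$, and put $\zeta_i=\operatorname{sgn}(\xi_i-m_i)$. Since $\nu$ has a density, $\zeta_i$ is symmetric and independent of $\xi_1,\dots,\xi_{i-1}$. Thus the $\zeta_i$ are independent, and $Q$ is triangular with diagonal entries $\alpha_i=\mathbf E|\xi_i-m_i|>0$.

The set $\{\sum_i|\xi_i-m_i|/\alpha_i\le2N\}$ has $\nu$-measure at least $1/2$. By Fubini's theorem its volume is $(4N)^N\prod\alpha_i/N!\le(4e)^N\det Q$. The density of $\nu$ is at most $e^{2N}/|D|$, and the claim follows. ∎

Define a linear map $V:\mathbf R^X\to\mathbf R^N$ and a measure $\sigma$ on $X$ by
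$$Vh=\mathbf E\big[\langle h,\lambda_\xi\rangle\zeta\big],\qquad\sigma(x)=\mathbf E|\lambda_\xi(x)|+1/M.$$
Then $Vw=Qw$ for $w\in E$, and $1\le\sigma(X)\le2$.

**Claim 4.** *As an operator on $L_2(\sigma)$, the map $V$ satisfies $\operatorname{tr}VV^*\le8\ell$.*

**Proof.** Let $v_x=\mathbf E[\lambda_\xi(x)\zeta]$. For a unit vector $\theta$, Hoeffding's inequality gives $\mathbf P(|\theta\cdot\zeta|>t)\le2e^{-t^2/2}$. With $t=2\sqrt\ell$ we obtain
$$\theta\cdot v_x\le t\,\mathbf E|\lambda_\xi(x)|+\frac\ell N\mathbf E(|\theta\cdot\zeta|-t)_+\le t\,\mathbf E|\lambda_\xi(x)|+\frac{\sqrt\ell\,e^{-2\ell}}N\le t\sigma(x).$$
Therefore $\operatorname{tr}VV^*=\sum_x|v_x|^2/\sigma(x)\le4\ell\,\sigma(X)$. ∎

We finish by comparing volumes. We have $Qw=Vh_w+\varepsilon z(w)$, where $z(w)=\mathbf E[g(w,\xi)\zeta]$. Let $\bar z=\int z\,d\mu$. Claim 2, applied to each $\zeta_i$, gives $\int|z-\bar z|^2d\mu\le1/N$. So the set $K'=\{w:|z(w)-\bar z|^2\le2/N\}$ has $\mu(K')\ge1/2$, and hence $|K'|\ge\frac12e^{-2N}|K|$. By Claims 1 and 3,
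$$|QK'|\ge(c_4\tau/N)^N,\tag{3}$$
where $c_4$ does not depend on $c_0$.

For functions bounded by 4, the square of the $L_2(\sigma)$ norm is at most 8 times the $L_1(\sigma/\sigma(X))$ norm. Property 2 therefore covers $\mathcal H$ by at most $(10^3\ell/\varepsilon^2)^n$ balls of radius $\varepsilon/\sqrt\ell$ in $L_2(\sigma)$. Let $U$ be the unit ball of that space. Then $QK'$ is covered by the same number of translates of
$$\varepsilon\ell^{-1/2}V(U)+\varepsilon\sqrt{2/N}\,B_2^N.$$
Comparing support functions, we see that this set lies in the ellipsoid $\Sigma^{1/2}B_2^N$, where
$$\Sigma=2\varepsilon^2\ell^{-1}VV^*+4\varepsilon^2N^{-1}I.$$
By Claim 4, $\operatorname{tr}\Sigma\le20\varepsilon^2$. By the inequality of arithmetic and geometric means, the ellipsoid has volume at most $(19\varepsilon/N)^N$. Together with (3), this gives
$$\Big(\frac{c_4}{19c_0}\Big)^N\le\Big(\frac{10^3\ell}{c_0^2\tau^2}\Big)^n.$$
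Fix $c_0\le c_4/(19e)$. Then $N\le Cn\log(2\ell/\tau)$, which contradicts the hypothesis when $c_1$ is small enough. ∎

### 3.2. *Proof of Theorem* 2

We add an independent random perturbation to each element of a net, as in dithered quantization. The perturbations come from a family with few sign vectors. They are large enough to hide the fine differences between elements of the net on any small sample.

**Claim 5.** *There are unit vectors $\psi_x\in\mathbf R^{2n}$, $x\in X$, such that any $2n$ points of $X$ include points $x_1,\dots,x_n$ for which each $\psi_{x_i}$ is at distance at least $1/64$ from the span of its predecessors.*

**Proof.** Choose the vectors independently and uniformly on the sphere. Such a vector lies within distance $\kappa$ of a fixed subspace of dimension at most $n$ with probability at most
$$|B_2^n\times\kappa B_2^n|/|B_2^{2n}|\le(2\kappa)^n.$$
Run through a given set of $2n$ points in a fixed order. Accept a point if its vector is at distance at least $1/64$ from the span of those already accepted, and stop after $n$ acceptances. Failure requires at least $n$ rejections, each of conditional probability at most $2^{-5n}$. So failure has probability at most $2^{2n-5n^2}$. There are at most $2^{2n^2}$ sets to consider, and $2^{2n-3n^2}<1$. ∎

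Fix these vectors. For $z\in\mathbf R^{2n}$ let $\varphi_z(x)=\{z\cdot\psi_x\}\in[0,1)$, where braces denote the fractional part. Let $z$ be a standard Gaussian vector conditioned to lie in $Z=2\sqrt n\,B_2^{2n}$, an event of probability at least $1/2$. Then, for any $2n$ points and any intervals $J_x$ of length $t$,
$$\mathbf P\big(\varphi_z(x)\in J_x\text{ at all these points}\big)\le2(32t)^n\le(64t)^n.\tag{4}$$
To see this, drop the conditioning and use the points of Claim 5. Given its predecessors, $z\cdot\psi_{x_i}$ is normal with standard deviation at least $1/64$. The sum of the integer translates of a unimodal density is at most 1 plus its maximum. So the fractional part has conditional density at most $1+64/\sqrt{2\pi}<32$.

Let $m=c_2n$, where $c_2\ge100$ will be fixed at the end. Take $\varepsilon>e_{jn}(F)$ and $\delta>u_n(F)$. Choose a $2\varepsilon$-net $F_0\subset F$ with $|F_0|\le2^{jn}$. For independent copies $z_f$ of $z$, put
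$$h_f=f+A\varphi_{z_f}\quad(f\in F_0),\qquad A=2^{j+c_2+15}\delta.$$
The class $\mathcal H=\{h_f\}$ approximates $F$ within $2\varepsilon+A$. It suffices to choose the $z_f$ so that $\mathcal H$ shatters no set of $m$ points.

Given $S\subset X$ with $|S|=m$ and $y\in\mathbf R^S$, call $f\in F_0$ *exceptional* if $|h_f(x)-y_x|\le100\delta$ at $2n$ or more points of $S$.

**Claim 6.** *The $z_f\in Z$ can be chosen so that every pair $(S,y)$ has at most $m^3$ exceptional functions.*

**Proof.** After replacing $100\delta$ by $101\delta$, we may assume that $y_x\in\delta\mathbf Z$. We may also assume that $y_x$ lies within $101\delta$ of one of the intervals $[f(x),f(x)+A]$, $f\in F_0$, since other values contribute nothing. The number of pairs $(S,y)$ that remain is at most
$$(2^n\,2^{jn}\,2^{j+c_2+16})^m\le2^{m^3}.$$
For one such pair, (4) shows that a given $f$ is exceptional with probability at most
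$$2^m(64\cdot202\,\delta/A)^n\le2^{-jn-n}\le\frac1{2|F_0|}.$$
These events are independent for different $f$. So $m^3+1$ of them occur with probability at most $2^{-m^3-1}$. A union bound over the pairs completes the proof. ∎

Fix such $z_f$ and any pair $(S,y)$. We count the sign vectors of $h_f-y$ on $S$ for nonexceptional $f$, in three steps.

First, cover $F|_S$ by $2^n$ balls of radius $\delta$ in the normalized $\ell_1$ norm. If $g$ is the center of a ball containing $f$, then $|f-g|\le100\delta$ at all but $m/100$ points. Hence the sign vectors of $h_f-y$ and $g+A\varphi_{z_f}-y$ differ in at most $m/100+2n$ places.

Second, let $L$ be the matrix with rows $\psi_x$, $x\in S$, so that $\operatorname{tr}L^*L=m$. Consider the ellipsoid
$$\mathcal E=\{z:|z|^2/(4n)+400|Lz|^2/m\le1\}\subset Z.$$
We have $|Z|/|\mathcal E|=\det(I+1600\,nL^*L/m)^{1/2}\le801^n$. By the usual volume argument, $Z$ is covered by at most $3^{2n}801^n\le10^{4n}$ translates of $\mathcal E$. If $z_f\in z^0+\mathcal E$, then $|(z_f-z^0)\cdot\psi_x|<1/2$ at all but $m/100$ points of $S$.

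Third, fix $g$ and $z^0$. On the open interval of length 1 centered at $z^0\cdot\psi_x$, the function $t\mapsto\operatorname{sgn}(g(x)+A\{t\}-y_x)$ can change only at one integer $t_x$ and at one point $t'_x$ congruent to $(y_x-g(x))/A$ modulo 1. On that interval it agrees with a function $\chi_x(t)$ that depends only on whether $t\ge t_x$ and whether $t>t'_x$. By Property 1, used twice, the vector $(\chi_x(z\cdot\psi_x))_{x\in S}$ takes at most $(ec_2/2)^{4n}$ values as $z$ varies.

So each of the sign vectors being counted differs in at most $m/50+2n\le m/25$ places from a member of a list of $2^n10^{4n}(ec_2/2)^{4n}$ vectors. A Hamming ball of radius $m/25$ has at most $2^{m/4}$ elements. Including the exceptional functions, the number of sign vectors is at most
$$m^3+2^n(5ec_2)^{4n}\,2^{m/4}.$$
If $c_2$ is a large enough absolute constant, this is less than $2^m$ for every $n\ge1$. ∎

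### 3.3. *Proof of Theorem* 3

We first transfer the two inequalities to $\Omega$. A *$q$-grid* is a set $x_0+q^{-1}\{0,\dots,q-1\}^d$ with $x_0\in[0,1/q)^d$.

**Lemma 1.** *If $F\subset C(\Omega)$ is totally bounded, then for every $q$,*
$$\rho_n(F)\ge\inf\{\rho_n(F|_X):X\text{ is a }q\text{-grid}\}.\tag{5}$$
*If $F$ is bounded in $C^\alpha(\Omega)$, then uniformly in $1\le j\le n$,*
$$\rho_{c_2n}(F)\ll e_{jn}(F)+2^ju_n(F)+2^{-\alpha n/d}.\tag{6}$$

**Proof.** Suppose that $\mathcal H$ approximates $F$ with error less than $\varepsilon$. Take a finite $\delta$-net of $F$ and an approximant for each of its members. These finitely many errors are less than $\varepsilon$ outside a null set, which almost every $q$-grid avoids. On such a grid, $\mathcal H$ approximates $F$ within $\varepsilon+\delta$. This proves (5).

For (6), apply Theorem 2 on a $q$-grid with $q=\lfloor2^{n/d}\rfloor$. Extend the approximants to be constant on the cells of the grid. This does not change the pseudo-dimension, and it adds $O(q^{-\alpha})$ to the error. ∎

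*The upper bound.* We use two known estimates; see [2], [8] and [9, Chapter 6]. For $1<p\le2$ and $t>1/p-1/2$,
$$e_n(\mathbf W^t_p,L_2)\ll n^{-t}(\log n)^{(d-1)t},\qquad e_n(\mathbf H^t_p,L_2)\ll n^{-t}(\log n)^{(d-1)(t+1/2)}.\tag{7}$$
For $t>1/2$,
$$e_n(\mathbf W^t_2,L_\infty)\ll n^{-t}(\log n)^{(d-1)t+1/2}.\tag{8}$$

**Claim 7.** *For $t>1/2$ we have $u_n(\mathbf W^t_2)\ll n^{-t}(\log n)^{(d-1)t}$.*

**Proof.** Arrange the moduli of the multipliers of $I^t$ in decreasing order. They satisfy $\omega_i\asymp i^{-t}(\log(i+1))^{(d-1)t}$. Let $\sigma$ be any probability measure, and consider $I^t:L_2\to L_2(\sigma)$.

Each exponential has norm 1 in $L_2(\sigma)$. After the first $i$ exponentials are removed, the squared Hilbert–Schmidt norm of the operator is therefore $\sum_{k>i}\omega_k^2\ll i\omega_i^2$. So its $2i$th singular value is $O(\omega_i)$, uniformly in $\sigma$. An ellipsoid with decreasing semi-axes $\lambda_k$ has $e_n\le6\sup_k2^{-n/k}(\lambda_1\cdots\lambda_k)^{1/k}$; see [6, Section 1.3]. Hence $e_n(\mathbf W^t_2,L_2(\sigma))\ll\omega_n$. ∎

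The classes decrease with $p$, so we may assume that $p\le2$. Choose $t$ with $1/2<t<r-1/p+1/2$. The class $I^{-t}F$ equals $\mathbf W^{r-t}_p$ or, by Bernstein's inequality, lies in a multiple of $\mathbf H^{r-t}_p$. A cover of it by $L_2$ balls of radius $\varepsilon$ gives a cover of $F$ by translates of $\varepsilon\mathbf W^t_2$. Combining (7) with (8) and with Claim 7, we get
$$e_n(F)\ll n^{-r}(\log n)^\gamma,\qquad u_n(F)\ll n^{-r}(\log n)^{\gamma-1/2}.\tag{9}$$
Also $F\subset C\mathbf W^t_2$, so $F$ is bounded in $C^\alpha$ for $\alpha<\min(1,t-1/2)$. Now (6) with $j=\lceil\frac14\log_2\log n\rceil$ gives
$$\rho_{c_2n}(F)\ll n^{-r}(\log n)^\gamma\big((\log\log n)^{-r}+(\log n)^{-1/4}\big).$$
Since $\rho_n$ is monotone in $n$, this is the required upper bound.

*The lower bound.* Let $m$ be large, and put
$$\mathcal S=\{\mathbf s:|\mathbf s|=m,\ \text{all }s_j\ge1\},\qquad J=|\mathcal S|\asymp m^{d-1},\qquad\Lambda=\bigcup_{\mathbf s\in\mathcal S}\Pi_{\mathbf s}.$$
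Let $T$ be the space of real trigonometric polynomials with spectrum in $\Lambda$. Its dimension is $J2^m$, which we denote by $2N$. Let $G$ be a standard Gaussian vector of $T\subset L_2$, divided by $\sqrt{2N}$. Each $G(x)$ is standard normal, and
$$\mathbf E\,G(x)G(y)=\Gamma(x-y),\qquad\Gamma(x)=|\Lambda|^{-1}\sum_{k\in\Lambda}e^{2\pi ik\cdot x}.$$

The next lemma has the strength of the recent entropy estimates mentioned in Section 1, and we claim no priority for it. We prove it because we need a statement about a subspace. The exponential of $G$ plays the role of the Riesz products used for $d=2$ in [20].

**Lemma 2.** *There is a subspace $E\subset T$ of dimension $N$ on which $\|f\|_\infty\ge c\sqrt m\,\|f\|_2$.*

**Proof.** Let $k^1,\dots,k^l$ be independent and uniform on $\Lambda$, where $l\ge2$. We first estimate $\pi_l=\mathbf P(k^1+\dots+k^l\in\Lambda)$. Let $k^i\in\Pi_{\mathbf s^i}$, let $\mathbf s^*$ be the coordinatewise maximum of the $\mathbf s^i$, and put $v=|\mathbf s^*|-m\ge0$.

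Given the $\mathbf s^i$, the coordinates of the sum are independent, and the $j$th takes each value with probability at most $2^{-s_j^*}$. So the sum falls in a given block $\Pi_{\mathbf s}$, $\mathbf s\in\mathcal S$, with probability at most $2^{-v}$. It can do so only if $s_j\le s_j^*+l$ for all $j$, which leaves at most $(v+dl+1)^{d-1}$ blocks.

A given value of $v$ forces $|s^i_1-s^1_1|\le v$ for all $i$. Each $s^i_1$ takes any one value with probability at most $(d-1)/(m-1)$. Absorbing powers of $l$ into $C^{l-1}$, we conclude that
$$\pi_l\le\sum_{v\ge0}(v+1)^{d-1}2^{-v}\big(C(v+1)/m\big)^{l-1}.$$
Put $\beta^2=am$. If $a=a(d)>0$ is small enough, then by dominated convergence,
$$\sum_{l\ge2}\frac{\beta^{2l-2}}{l!}\pi_l\le\sum_{v\ge0}(v+1)^{d-1}2^{-v}\big(e^{Ca(v+1)}-1\big)\le\frac1{25}.\tag{10}$$

Let $\Phi=\exp(\beta G-\beta^2/2)$ and $R=\Phi-1-\beta G$. Then $\mathbf E\|\Phi\|_1=1$, and $R$ has covariance function $e^{\beta^2\Gamma}-1-\beta^2\Gamma$. The Fourier coefficients of $\Gamma^l$ are the distribution of $k^1+\dots+k^l$. If $P$ is the orthogonal projection onto $T$, then (10) gives
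$$\mathbf E\|PR\|_2^2=\sum_{l\ge2}\frac{\beta^{2l}}{l!}\pi_l\le\frac{\beta^2}{25}.$$
Every $f\in T$ has mean zero, so $\beta\int fG=\int f\Phi-\int f\,PR$. Let $\mathcal V=\{f\in T:\|f\|_2=1,\ \|f\|_\infty\le\beta/5\}$. If $\mathcal V$ is empty, any subspace will do. Otherwise,
$$\mathbf E\sup_{f\in\mathcal V}\int fG\le\frac25.$$
Thus $\mathcal V$ has Gaussian width $w\le\frac25\sqrt{2N}$.

Gordon's inequality [10] states that an $N\times2N$ standard Gaussian matrix $L$ satisfies $\mathbf E\min_{f\in\mathcal V}|Lf|\ge N/\sqrt{N+1}-w$. The right side is positive. So the kernel of some such matrix of rank $N$ misses $\mathcal V$, and we take it as $E$. ∎

We use the classical fact that a trigonometric polynomial of degree less than $q_j$ in the $j$th variable is bounded by $C(d)$ times its maximum on any equispaced product grid with at least $4q_j$ points in that variable.

**Lemma 3.** *Let $\kappa>0$, and let $\mathcal A\subset T$ be compact. Suppose that $\mathbf P(G\in\mathcal A)\ge e^{-\kappa N}$ and that $\|f\|_\infty\le m^d$ on $\mathcal A$. Then $\rho_n(\mathcal A)\ge c\sqrt m$ whenever $n\log m\le cN$, where $c=c(d,\kappa)>0$.*

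**Proof.** The projections of $G$ onto $E$ and onto its orthogonal complement are independent, and the first has density at most $(N/\pi)^{N/2}$. By Fubini's theorem, some section of $\mathcal A$ parallel to $E$ has volume at least $e^{-(\kappa+1)N}|B_2^N|$. Subtract from this section one of its own points. We obtain a compact set $K\subset E$ on which $\|f\|_\infty\le2m^d$, and $\rho_n(K)\le\rho_n(\mathcal A)$.

Let $X$ be any $2^{m+2}$-grid. Restriction to $X$ is injective on $T$. By Lemma 2, the unit ball $B$ of $E$ in the maximum norm over $X$ lies in $Cm^{-1/2}B_2^N$. So Theorem 1 applies to $K/(2m^d)$ with $\tau=cm^{1/2-d}$ and $\ell\le Cm$. It gives $\rho_n(K|_X)\ge c\sqrt m$ when $n\log m\le cN$. Now use (5). ∎

Consider first the Nikol'skii classes. Let $X_{\mathbf s}$ be the equispaced product grid with $2^{s_j+2}$ points in the $j$th variable, and put
$$\mathcal A_0=\{f\in T:|f_{\mathbf s}(x)|\le J^{-1/2}\text{ for all }x\in X_{\mathbf s},\ \mathbf s\in\mathcal S\}.$$
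There are $4^d\cdot2N$ constraints, and each $G_{\mathbf s}(x)$ has variance $1/J$. By Šidák's inequality [3], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\mathbf P(G\in\mathcal A_0)\ge2^{-4^d\cdot2N}$.

On $\mathcal A_0$ we have $\|f_{\mathbf s}\|_\infty\le CJ^{-1/2}$. Hence $\|f\|_\infty\le m^d$ for large $m$, and
$$c\,2^{-rm}J^{1/2}\mathcal A_0\subset\mathbf H^r_\infty.\tag{11}$$
Lemma 3 now gives
$$\rho_n(\mathbf H^r_\infty)\ge c\,2^{-rm}J^{1/2}\sqrt m\qquad\text{if }n\log m\le cN.\tag{12}$$

For the Sobolev classes, fix a large $t$. For $f\in T$ write
$$\varphi=2^{-rm}I^{-r}f=\varphi'+\varphi'',$$
where $\varphi'$ is $\varphi$ truncated to $[-t,t]$. Then $|\varphi''|\le\varphi^2/t$. When $f=G$, each $\varphi(x)$ is normal with variance at most 1, so $\mathbf E\|\varphi''\|_2^2\le3/t^2$. A union bound on a $2^{m+2}$-grid shows that $\mathbf P(\|G\|_\infty>m)\to0$. So, with probability at least $1/2$, both $\|G\|_\infty\le m$ and $\|\varphi''\|_2\le4/t$.

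By (8), the set $(4/t)2^{rm}\mathbf W^r_2$ is covered by $2^N$ closed uniform balls of radius $C\sqrt m/t$. Hence there is a center $f_0$ for which the compact set
$$\mathcal A=\{f\in T:\|f\|_\infty\le m,\ \|2^{rm}I^r\varphi''-f_0\|_\infty\le C\sqrt m/t\}$$
has $\mathbf P(G\in\mathcal A)\ge2^{-N-1}$. Every member of $\mathcal A$ is within $C\sqrt m/t$ of $f_0+t2^{rm}\mathbf W^r_\infty$. By Lemma 3,
$$c\sqrt m\le t2^{rm}\rho_n(\mathbf W^r_\infty)+C\sqrt m/t\qquad\text{if }n\log m\le cN,$$
with $c,C$ independent of $t$. Taking $t=2C/c$, we obtain
$$\rho_n(\mathbf W^r_\infty)\ge c\,2^{-rm}\sqrt m\qquad\text{if }n\log m\le cN.\tag{13}$$

Choose the least $m$ with $n\log m\le cN$. Since $N\asymp2^mm^{d-1}$, we have $m\asymp\log n$ and
$$2^{-m}\asymp\frac{(\log n)^{d-1}}{n\log\log n}.$$
Thus (12) and (13) give the lower bound for $p=\infty$, and hence for every $p$.

*The Alexandrov width.* We apply the Borsuk–Ulam theorem to the skeleton of a polytope; compare the sphere embeddings in [18]. The set $K=\mathcal A_0\cap E$ is a symmetric $N$-dimensional polytope. Let $n\le N/2$. The union $K^{(n)}$ of its $n$-dimensional faces is $(n-1)$-connected, so there is an odd continuous map from the sphere $S^n$ into $K^{(n)}$; see [16, Section 5.3]. Hence every continuous $R:K\to\mathbf R^n$ satisfies $R(f)=R(-f)$ for some $f\in K^{(n)}$.

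At this $f$, at least $N-n\ge N/2$ of the constraints defining $\mathcal A_0$ hold with equality. By the discrete Parseval identity,
$$\|f\|_2^2=\sum_{\mathbf s\in\mathcal S}\frac1{4^d2^m}\sum_{x\in X_{\mathbf s}}|f_{\mathbf s}(x)|^2\ge4^{-d-1}.$$
Lemma 2 gives $\|f\|_\infty\ge c\sqrt m$. Since $f$ and $-f$ have the same approximant, $a_n(K)\ge c\sqrt m$.

For $1<p<\infty$, the Littlewood–Paley and Bernstein inequalities give $c2^{-rm}\mathcal A_0\subset\mathbf W^r_p$. Use this inclusion and (11), with the least $m$ for which $N\ge2n$. We obtain $a_n(F)\gg n^{-r}(\log n)^\gamma$. ∎

### 3.4. *Proof of Theorem* 4

We use the theorem of Mendelson and Vershynin [17]. It gives absolute constants $c,C$ with the following property. If a class $\mathcal A$ is bounded by 1 and $s_i(\mathcal A)<ct$, where $0<t<1$, then $\mathcal A$ is covered by $(2/t)^{Ci}$ balls of radius $t$ in $L_2(\sigma)$, for every probability measure $\sigma$.

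Write $e_i=e_i(F)$. Suppose that $s_i(F)<e_i/\Delta$, where $\Delta$ exceeds a suitable constant and $\Delta\le\log i$. Cover $F$ by $2^i$ uniform balls of radius $3e_i$ with centers in $F$. Apply the theorem just quoted to the part of $F$ in each ball, after centering and rescaling. This gives
$$u_n(F)\le Ce_i/\Delta\qquad\text{for }n=\lceil Ci\log\Delta\rceil.$$
The assumed order of the entropy numbers implies $e_i\le C(\log\Delta)^re_n$, so $u_n(F)\le C\Delta^{-1/2}e_n$. Now (6) with $j=\lceil\frac14\log_2\Delta\rceil$ gives
$$\rho_{c_2n}(F)\le C(\log\Delta)^{-r}e_{c_2n},\tag{14}$$
with $C$ independent of $i$ and $\Delta$.

(i) If $s_n(F)\asymp e_n$, then $\rho_n(F)\asymp e_n$ by (1). Otherwise $\liminf s_i(F)/e_i=0$. Then, for every large fixed $\Delta$, inequality (14) holds for infinitely many $n$. Hence $\liminf\rho_n(F)/e_n=0$.

(ii) We may assume that $\eta\le1$. For all large $i$, inequality (14) holds with $\Delta=(\log i)^{\eta/2}$. Consecutive values of $n$ obtained in this way have bounded ratio, and the assertion follows by monotonicity.

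(iii) The class $F$ contains a ball of radius $b\gg e_N$ in some $N$-dimensional space $E$. The unit ball $K$ of $E$ therefore has Hölder norm $O(N^C)$. So, for a suitable $q\le N^{C'}$ and every $q$-grid $X$, we have $\max_X|f|\ge\frac12\|f\|_\infty$ on $E$.

Theorem 1 applies to $K|_X$ with $\tau=1/2$ and $\ell\ll\log N$. By (5), $\rho_n(F)\gg e_N$ whenever $n\log\log N\le cN$. It remains to take $N=\lceil Cn\log\log n\rceil$. ∎

## References

1. N. Alon, S. Hanneke, R. Holzman, S. Moran (2022): *A theory of PAC learnability of partial concept classes*. In: Proc. 62nd IEEE FOCS, pp. 658–671.
2. E. S. Belinsky (1998): *Estimates of entropy numbers and Gaussian measures for classes of functions with bounded mixed derivative*. J. Approx. Theory, **93**:114–127.
3. V. I. Bogachev (1998): Gaussian Measures. Providence, RI: American Mathematical Society.
4. J. Bourgain, V. D. Milman (1987): *New volume ratio properties for convex symmetric bodies in $\mathbf R^n$*. Invent. Math., **88**:319–340.
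5. R. Bourneuf, A. Kiladjian, S. Thomassé (2026): *Ramsey obstructions to disambiguation*. arXiv:2609.16359.
6. B. Carl, I. Stephani (1990): Entropy, Compactness and the Approximation of Operators. Cambridge: Cambridge University Press.
7. R. A. DeVore, R. Howard, C. Micchelli (1989): *Optimal nonlinear approximation*. Manuscripta Math., **63**:469–478.
8. Dinh Dũng (2001): *Non-linear approximations using sets of finite cardinality or finite pseudo-dimension*. J. Complexity, **17**:467–492.
9. Dinh Dũng, V. Temlyakov, T. Ullrich (2018): Hyperbolic Cross Approximation. Cham: Birkhäuser.
10. Y. Gordon (1988): *On Milman's inequality and random subspaces which escape through a mesh in $\mathbf R^n$*. In: Lecture Notes in Math., Vol. 1317, pp. 84–106.
11. D. Haussler (1992): *Decision theoretic generalizations of the PAC model for neural net and other learning applications*. Inform. Comput., **100**:78–150.
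12. D. Haussler (1995): *Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension*. J. Combin. Theory Ser. A, **69**:217–232.
13. V. Maiorov, J. Ratsaby (1999): *On the degree of approximation by manifolds of finite pseudo-dimension*. Constr. Approx., **15**:291–300.
14. Yu. V. Malykhin (2009): *Widths related to pseudo-dimension*. Izv. Math., **73**:319–332.
15. Yu. Malykhin, V. Temlyakov (2026): *A remark on the entropy numbers of mixed smoothness classes*. arXiv:2611.19907.
16. J. Matoušek (2003): Using the Borsuk–Ulam Theorem. Berlin: Springer-Verlag.
17. S. Mendelson, R. Vershynin (2003): *Entropy and the combinatorial dimension*. Invent. Math., **152**:37–55.
18. J. W. Siegel (2024): *Sharp lower bounds on the manifold widths of Sobolev and Besov spaces*. J. Complexity, **85**.
19. M. Talagrand (1994): *The small ball problem for the Brownian sheet*. Ann. Probab., **22**:1331–1354.
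20. V. N. Temlyakov (1995): *An inequality for trigonometric polynomials and its application for estimating the entropy numbers*. J. Complexity, **11**:293–307.
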